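# A Simple Proof for Approximate Nearest Neighbor Search in High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kushilevitz, Ostrovsky, and Rabani showed that $(1+\epsilon)$-approximate nearest neighbors in the Hamming cube, in $\ell_1^d$, and in Euclidean space can be found in time polynomial in the dimension and polylogarithmic in the size of the database. Their data structure has polynomial size and, with high probability, is good for all queries at once. We give a short proof of this theorem that handles the three spaces together. It needs no embeddings, dimension reduction, VC-dimension, or recursive decomposition of the database. The only outside facts it uses are Hoeffding's inequality and the characteristic functions of the Cauchy and normal distributions. The search time is nearly linear in the dimension in all three spaces.

# 1 Introduction

**Motivation.** The theorem of Kushilevitz, Ostrovsky, and Rabani [13] is one of the starting points of high-dimensional similarity search. Courses and surveys usually prove a weaker statement, in which the search radius is given and the query is independent of the data structure. The full theorem assumes neither. Queries range over all of $\mathbb{R}^d$, distances may differ by arbitrarily large factors, and the query may be chosen by an adversary who has read the data structure. Our purpose is to show that the full theorem takes little more work than the weaker one.

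**The problem.** We are given a database $P$ of $n$ points in a $d$-dimensional space, and a slackness $\epsilon>0$. A point $b\in P$ is a *$(1+\epsilon)$-approximate nearest neighbor* of a query $q$ if $\|q-b\|\le(1+\epsilon)\|q-a\|$ for all $a\in P$. We want a randomized construction of a data structure $\mathcal S$, and a randomized search algorithm, with the following guarantee. The construction fails with probability at most $\gamma$. If it does not fail, then for *every* query the search returns a $(1+\epsilon)$-approximate nearest neighbor with probability at least $1-\mu$ over its own coins. Searching $r$ times and keeping the closest answer then lowers the error to $\mu^r$, with the same $\mathcal S$.

**Our results.** For fixed $\epsilon$, the main theorem of [13] gives this guarantee with size and construction time $(dn)^{O(1)}$. The search time is $O(d\operatorname{polylog}(dn))$ in the cube and in $\ell_1^d$, and $O(d^2\operatorname{polylog}(dn))$ in $\ell_2^d$.

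We prove the theorem with the following bounds. Put $N=n\log(2/\epsilon)/\mu$, and let $\gamma$ be a constant.

- In the cube, the size and construction time are $d^2N^{O(\epsilon^{-2})}$, and a search takes $O(\epsilon^{-2}d\log N)$ operations (Corollary 8).
- In $\ell_1^d$ and $\ell_2^d$, the size and construction time are $d^2\log(dn/\epsilon)\,N^{O(\epsilon^{-2})}$, and a search takes $O(d\log(dn/\epsilon)+\epsilon^{-2}(d+\log N)\log N)$ operations (Theorem 10).

In time nearly quadratic in $d$, which is what [13] spends in the Euclidean case, our search can be made deterministic and free of error.

**Related work.** The proof in [13] solves the cube with biased parity tests. For real spaces it embeds $O(n^2)$ balls into cubes. In the Euclidean case it controls the distortion for all queries by spherical measure estimates and VC-dimension, a tool used earlier by Kleinberg [12]. The search then moves from ball to ball, guided by random samples of the database.

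Later treatments, descending from the independent work of Indyk and Motwani [11], have three layers:

1. A structure for one radius and one query, based on dimension reduction followed by a grid, or on the parity tests. See the survey of Andoni et al. [2, Section 2.1].
2. A net at that radius, together with independent copies of the structure, to handle all queries.
3. A reduction from nearest neighbor search to searches at fixed radii, such as the recursive clustering of Har-Peled et al. [9].

Cherapanamjeri and Nelson [6] combine the last two layers to answer adaptive Euclidean queries. Andoni et al. [1] recently simplified the second layer, for a fixed radius. Banihashem et al. [4] point to the unknown scale as the obstacle to covering the whole query space, and overcome it for furthest neighbors.

Most of our ingredients are known. From [13] we keep the tables indexed by the outcomes of one-bit tests. We also keep the idea of storing many independent structures and sampling one of them, which resembles an argument of Newman [14]. Our test is a one-bit random Fourier feature (Rahimi and Recht [16]; see also [5, 15]), and Lemma 1 is a special case of an identity of Schellekens and Jacques [17, Proposition 3]. Stable projections were used for near neighbor search by Datar et al. [7]. Lemma 5, and its consequence that few radii matter, are standard in work on approximate Voronoi diagrams [3, 8]. Shenmaier [18] uses pairs of input points to build finite sets that represent all of $\mathbb{R}^d$.

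Our contribution is the way these pieces are put together, and in particular the use of a *product* set for the discretization (Lemma 9). We are not aware of an earlier use of that step.

**Our methods.** We round the query once, coordinate by coordinate, before anything is known about its distance from the database. The rounding is deterministic, and it leaves only $2^{O(d\log(dn/\epsilon))}$ possible queries. After that, $\mathbb{R}^d$ is no harder than the cube. One test, whose expectation has a closed form, applies directly to both norms. One binary search over a fixed list of scales finds the answer.

The rounding and the list are justified by the same observation. If $b$ is a wrong answer and $a$ is the nearest neighbor, then $\|a-b\|$ is comparable to $\|q-b\|$. So any error takes place at a scale that can be read off the database in advance. For the cube alone, our argument is about as long as the original one. The saving is that real spaces require just one more short lemma.

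**Notation.** We assume that $P$ consists of $n\ge2$ distinct points, that $0<\epsilon\le1$, and that $0<\gamma,\mu\le\frac12$. For a query $q$ we write $\rho=\min_{a\in P}\|q-a\|$. The base of $\log$ is 2, and $\operatorname{sgn}0=1$. As in [13], we count operations on real numbers, and the construction may take square roots and sample from continuous distributions. Until Section 4, a cosine also counts as one operation. We show there how to do without this convention.

**Metric spaces.** Throughout, $p\in\{1,2\}$ and $\|\cdot\|$ is the $L_p$ norm on $\mathbb{R}^d$. The Hamming cube is the subset $\{0,1\}^d$ of $\ell_1^d$.

# 2 Approximate Nearest Neighbors for a Finite Set of Queries

In this section the queries come from a finite set $Q\subset\mathbb{R}^d$, fixed before the construction. The set may be exponentially large, since only $\log|Q|$ enters the bounds.

A *test* is a random pair $(g,\theta)$, where $\theta$ is uniform in $[0,2\pi)$ and $g_1,\dots,g_d,\theta$ are independent. Each $g_i$ is standard Cauchy if $p=1$, and normal with mean 0 and variance 2 if $p=2$. In both cases $E[e^{\iota tg_i}]=e^{-|t|^p}$ for all real $t$, where $\iota=\sqrt{-1}$. At scale $\ell>0$, the test assigns to $x\in\mathbb{R}^d$ a phase and a sign:

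$$\phi(x)=\frac{g\cdot x}{\ell}+\theta,\qquad \tau(x)=\operatorname{sgn}\cos\phi(x).$$

The query has to be reduced to signs, because it will index a table. The database points can keep their phases, and this makes the expectation easy to compute.

**Lemma 1** *For all $x,y\in\mathbb{R}^d$,*
$$E[\tau(x)\cos\phi(y)]=\frac2\pi\, e^{-(\|x-y\|/\ell)^p}.$$

**Proof:** Condition on $g$, and put $u=g\cdot(y-x)/\ell$. The angle $\psi=\phi(x)$ is uniform modulo $2\pi$, and
$$\tau(x)\cos\phi(y)=\operatorname{sgn}(\cos\psi)\cos(\psi+u)=|\cos\psi|\cos u-\operatorname{sgn}(\cos\psi)\sin\psi\sin u .$$
The last term is odd in $\psi$, so the average over $\psi$ is $\frac2\pi\cos u$. By independence, $E[\cos u]=\operatorname{Re}E[e^{\iota u}]=\prod_i e^{-(|x_i-y_i|/\ell)^p}$. ■

**The data structure.** We store the database and the sorted list of scales
$$L=\bigl\{\,2^k\|a-b\| \;:\; a,b\in P,\ a\ne b,\ k=0,1,\dots,\lceil\log(4/\epsilon)\rceil\,\bigr\}.$$
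Thus $|L|=O(n^2\log(2/\epsilon))$.

The rest of $\mathcal S$ is made of $M$ independent copies of the following structure $\mathcal T$. Draw $T$ independent tests, and let $\phi_{j,\ell}$ and $\tau_{j,\ell}$ be the phase and the sign of the $j$-th test at scale $\ell$. For each $\ell\in L$, build a table indexed by $z\in\{-1,1\}^T$. Entry $z$ holds a point $b\in P$ that maximizes
$$\sum_{j=1}^T z_j\cos\phi_{j,\ell}(b).$$
The *candidate* $c_\ell(q)$ is the entry of this table at $z=(\tau_{1,\ell}(q),\dots,\tau_{T,\ell}(q))$.

Put $\delta=\epsilon/32$.

**Definition 2** *A structure $\mathcal T$ is* good for $q$ *if*
$$\|q-c_\ell(q)\|^p\le\rho^p+\delta\ell^p\qquad\text{for all }\ell\in L\text{ with }\ell\ge\rho. \tag{1}$$
*The data structure $\mathcal S$* fails *if for some $q\in Q$, more than $\mu M$ of its copies are not good for $q$.*

**Lemma 3** *For any fixed $q$, the probability that $\mathcal T$ is not good for $q$ is at most $n|L|e^{-\delta^2T/648}$.*

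**Proof:** Let $a$ be a nearest neighbor of $q$. Fix $\ell\in L$ with $\ell\ge\rho$, and $b\in P$ with $\|q-b\|^p>\rho^p+\delta\ell^p$. The variables
$$Y_j=\tau_{j,\ell}(q)\bigl(\cos\phi_{j,\ell}(a)-\cos\phi_{j,\ell}(b)\bigr),\qquad j=1,\dots,T,$$
are i.i.d. and lie in $[-2,2]$. By Lemma 1, their mean is
$$m\ \ge\ \frac2\pi\, e^{-(\rho/\ell)^p}(1-e^{-\delta})\ \ge\ \frac{2}{\pi e}\cdot\frac\delta2\ >\ \frac\delta9 .$$
If $c_\ell(q)=b$, then $\sum_jY_j\le0$. For i.i.d. variables in $[-2,2]$ with mean $m>0$, Hoeffding's inequality [10] gives $\Pr[\sum_j Y_j\le0]\le e^{-m^2T/8}$. Now sum over $\ell$ and $b$. ■

**Theorem 4** *Let $h=\lceil\log(|Q|/\gamma)\rceil$, $M=\lceil h/\mu\rceil$, and $T=\lceil648\,\delta^{-2}\ln(12n|L|/\mu)\rceil$. Then $\mathcal S$ fails with probability at most $\gamma$.*

**Proof:** Fix $q\in Q$. By Lemma 3, each copy is not good for $q$ with probability at most $\mu/12$, independently of the others. Since $h\le\mu M\le2h$, the probability that this happens to more than $\mu M$ copies is at most
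$$\binom Mh\Bigl(\frac\mu{12}\Bigr)^h\le\Bigl(\frac{e\mu M}{12h}\Bigr)^h\le2^{-h}\le\frac\gamma{|Q|}.$$
Sum over $q\in Q$. ■

## 2.1 The Search Algorithm

Given $q$, choose one of the $M$ copies uniformly at random. The rest of the search is deterministic.

Call a scale $\ell\in L$ *accepted* if $\|q-c_\ell(q)\|\le\ell$, and *rejected* otherwise. Add two sentinels to the list: $0$, which is rejected, and $\infty$, which is accepted and has an arbitrary database point as its candidate. Bisect the list, always keeping a rejected lower end and an accepted upper end. (This does not require acceptance to be monotone.) The process ends with two adjacent elements $\ell^-<\ell^+$, the first rejected and the second accepted. Return the candidate of $\ell^+$.

The next lemma is all the geometry that we need.

**Lemma 5** *Let $q,a,b\in\mathbb{R}^d$, and suppose that $s=\|q-b\|>(1+\epsilon)\|q-a\|$. Then*
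$$\|q-a\|<(1-\epsilon/2)s\qquad\text{and}\qquad \epsilon s/2<\|a-b\|<2s .$$

**Proof:** The first claim holds because $1/(1+\epsilon)\le1-\epsilon/2$ for $0<\epsilon\le1$. The second follows from the first by the triangle inequality. ■

**Lemma 6** *If the chosen copy is good for $q$, then the search returns a $(1+\epsilon)$-approximate nearest neighbor of $q$.*

**Proof:** Let $b$ be the point returned, and let $a$ be a nearest neighbor. Suppose that $s=\|q-b\|>(1+\epsilon)\rho$.

Every $\ell\in L$ with $\ell\ge2s$ is accepted, because $\rho<\ell/2$ and so (1) gives $\|q-c_\ell(q)\|^p\le(\frac12+\delta)\ell^p\le\ell^p$. Hence $\ell^-<2s$.

By Lemma 5, the scales $2^k\|a-b\|$ in $L$ begin below $2s$ and end above $2s$. One of them therefore lies in $[2s,4s)$. As $\ell^+$ is the successor of $\ell^-$, we get $\ell^+<4s$. In particular, $\ell^+$ is not a sentinel.

Since $\ell^+$ is accepted, $\ell^+\ge s\ge\rho$, so (1) applies to it. Together with Lemma 5 this gives
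$$s^p\le\rho^p+\delta(4s)^p<(1-\epsilon/2+16\delta)\,s^p=s^p,$$
a contradiction. ■

Recall that $N=n\log(2/\epsilon)/\mu$.

**Theorem 7** *The size of $\mathcal S$ and the time to construct it are at most $d\log(|Q|/\gamma)\,N^{O(\epsilon^{-2})}$. A search takes $O(\epsilon^{-2}(d+\log|L|)\log N)$ operations. Unless $\mathcal S$ fails, each $q\in Q$ is answered by a $(1+\epsilon)$-approximate nearest neighbor with probability at least $1-\mu$.*

**Proof:** The last claim follows from Definition 2 and Lemma 6.

We have $T=O(\epsilon^{-2}\log N)$, so each of $n$, $1/\mu$, $|L|$, $T$, and $2^T$ is at most $N^{O(\epsilon^{-2})}$. Building $L$ takes $O(dn^2+|L|\log|L|)$ operations. Building each of the $M=O(\mu^{-1}\log(|Q|/\gamma))$ copies takes $O(nT(d+|L|2^T))$ operations. This bounds the size as well.

A search computes the $T$ inner products $g\cdot q$ once, in $O(dT)$ operations. It then makes $O(\log|L|)$ steps of $O(T+d)$ operations each. Since $\log|L|=O(T)$, the total is $O(T(d+\log|L|))$. ■

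**Corollary 8** *In the Hamming cube, for constant $\gamma$, the guarantee holds for all queries with size and construction time $d^2N^{O(\epsilon^{-2})}$, and with $O(\epsilon^{-2}d\log N)$ operations per search. Moreover, $N$ may be replaced by $n\log(4d)/\mu$.*

**Proof:** Take $p=1$ and $Q=\{0,1\}^d$. Distances are integers no larger than $d$, so slackness $1/(2d)$ already forces an exact answer. We may therefore assume that $\epsilon\ge1/(2d)$. Then $N\le n\log(4d)/\mu$, and $\log|L|=O(d)$ because $n\le2^d$. Apply Theorems 4 and 7. ■

The search time is thus $O(\epsilon^{-2}d(\log n+\log\log d+\log\frac1\mu))$, which is the bound of [13, Theorem 8] without its final factor of $\log d$.

# 3 Approximate Nearest Neighbors in $\ell_1^d$ and in Euclidean Spaces

We now allow every query in $\mathbb{R}^d$. For each coordinate $i$, let
$$X_i=\Bigl\{\,a_i+k\,\frac{\epsilon\|a-b\|}{8d}\;:\;a,b\in P,\ a\ne b,\ k\in\mathbb Z,\ |k|\le\lceil16d/\epsilon^2\rceil\Bigr\}.$$
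For $q\in\mathbb{R}^d$, let $\hat q$ be obtained by replacing each $q_i$ with the closest element of $X_i$ (the smaller one in case of a tie). The point $\hat q$ may be far from $q$. However, it is close to $q$ whenever a wrong answer exists.

**Lemma 9** *For every $q\in\mathbb{R}^d$, each $(1+\epsilon/4)$-approximate nearest neighbor of $\hat q$ is a $(1+\epsilon)$-approximate nearest neighbor of $q$.*

**Proof:** Suppose that $a,b\in P$ satisfy $s=\|q-b\|>(1+\epsilon)\|q-a\|$. We show that $\|\hat q-b\|>(1+\epsilon/4)\|\hat q-a\|$.

Put $D=\|a-b\|$. The pair $(a,b)$ contributes to $X_i$ an arithmetic progression with step $\epsilon D/(8d)$, which extends at least $2D/\epsilon$ to each side of $a_i$. By Lemma 5, $|q_i-a_i|<s<2D/\epsilon$, so $q_i$ lies within the range of this progression. Hence $|q_i-\hat q_i|\le\epsilon D/(16d)$. Summing over $i$ and using $D<2s$,
$$\|q-\hat q\|\le\sum_i|q_i-\hat q_i|<\epsilon s/8 .$$
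Therefore $\|\hat q-b\|>(1-\epsilon/8)s$, while Lemma 5 gives $\|\hat q-a\|<(1-3\epsilon/8)s$. It follows that
$$\|\hat q-b\|-\|\hat q-a\|>\frac\epsilon4\,s>\frac\epsilon4\,\|\hat q-a\|.\qquad\blacksquare$$

**The data structure.** Store each $X_i$ as a sorted array, of length $O(dn^2/\epsilon^2)$. Build the data structure $\mathcal S$ of Section 2 with slackness $\epsilon/4$, for the query set
$$Q=X_1\times\dots\times X_d .$$
This set is determined by $P$ and $\epsilon$, and it is never listed. It satisfies $\log|Q|=O(d\log(dn/\epsilon))$.

## 3.1 The Search Algorithm

Given $q$, compute $\hat q$ by one binary search in each array. Then run the search of Section 2.1 on $\hat q$, and return its answer.

**Theorem 10** *In $\ell_1^d$ and in $\ell_2^d$, the data structure has size and construction time $d^2\log(dn/(\epsilon\gamma))\,N^{O(\epsilon^{-2})}$. With probability at least $1-\gamma$ over the construction, the following hold for all $q\in\mathbb{R}^d$ simultaneously.*

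1. *The search returns a $(1+\epsilon)$-approximate nearest neighbor of $q$ with probability at least $1-\mu$. The number of operations is*
$$O\bigl(d\log(dn/\epsilon)+\epsilon^{-2}(d+\log N)\log N\bigr).$$
2. *Searching all $M$ copies, and keeping the answer closest to $q$, always gives a $(1+\epsilon)$-approximate nearest neighbor. For constant $\gamma$ and $\mu$ this takes $O(\epsilon^{-2}d^2\operatorname{polylog}(dn/\epsilon))$ operations.*

**Proof:** By Theorem 4, with probability at least $1-\gamma$ the structure $\mathcal S$ does not fail. Assume this, and let $q$ be arbitrary. As $\hat q\in Q$, at least $(1-\mu)M>0$ copies are good for $\hat q$. By Lemmas 6 and 9, each of these copies returns a $(1+\epsilon)$-approximate nearest neighbor of $q$. This proves both correctness claims.

Building the arrays takes $O(d^2n^2\epsilon^{-2}\log(dn/\epsilon))$ operations, and computing $\hat q$ takes $O(d\log(dn/\epsilon))$. The other costs are given by Theorem 7, with $\log|L|=O(\log N)$. For constant $\gamma$ and $\mu$ we have $M=O(d\log(dn/\epsilon))$, which gives the time bound in the second claim. ■

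# 4 Extensions

We conclude with the other distances treated in [13], and with the cost of the cosine.

**Finite alphabets:** The $L_1$ distance on strings of integers is a special case of $\ell_1^d$. For the generalized Hamming distance on $\Sigma^d$, replace each symbol by its indicator vector in $\{0,1\}^{\Sigma}$, as in [13]. This doubles all distances. Apply Theorem 7 with $p=1$, taking $Q$ to be the image of $\Sigma^d$. For fixed $\epsilon$, the size is polynomial in $d$, $n$, and $|\Sigma|$. The search never writes out the long vector, since each inner product $g\cdot q$ is a sum of $d$ stored numbers and each distance takes $d$ comparisons. So the bound on the number of operations does not depend on $|\Sigma|$.

**Squared Euclidean distance:** Use Theorem 10 with slackness $\epsilon/3$, and note that $(1+\epsilon/3)^2\le1+\epsilon$.

**Avoiding the cosine:** The cosine of an unbounded number conceals a floor operation, which one may not wish to count as a single step. We can keep the phases small by closing the long gaps in each coordinate.

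For a scale $\ell$, let $U_i=\bigcup_{a\in P}[a_i-2\ell,a_i+2\ell]$, and let $f(x)_i$ be the length of $U_i\cap(-\infty,x_i]$. Then $0\le f(x)_i\le4n\ell$. We can compute $f(x)$ in $O(d\log n)$ operations from $O(dn)$ stored breakpoints and values. For $b\in P$, the difference $|f(q)_i-f(b)_i|$ equals $|q_i-b_i|$ if the latter is at most $2\ell$, and is at least $2\ell$ otherwise. Hence
$$\min\{\|f(q)-f(b)\|,\,2\ell\}=\min\{\|q-b\|,\,2\ell\}.$$
At scale $\ell$, apply the tests to $f(x)$ in place of $x$. The proof of Lemma 3 still applies, because $\rho^p+\delta\ell^p<(2\ell)^p$ when $\rho\le\ell$. No other correctness proof looks inside the tests.

Both distributions satisfy $\Pr[|g_i|>B]\le2/B$. Take $B=2MTd/\gamma$, and declare the construction failed if any coordinate of any test exceeds $B$ in absolute value. This adds at most $\gamma$ to the failure probability, which we offset by halving $\gamma$. All phases are now $O(dnB)$ in absolute value. A binary search reduces a phase modulo $2\pi$ in $O(\log(dnB))$ arithmetic operations and comparisons, and two more comparisons give its sign $\tau$.

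Values of the cosine are needed only to fill the tables. There we use a Taylor approximation with error at most $\delta/36$, clipped to $[-1,1]$. The mean in Lemma 3 remains above $\delta/18$, so it suffices to multiply $T$ by 4.

The bounds on size and construction time are unchanged for constant $\gamma$. The inner products are now recomputed at each of the $O(\log|L|)$ steps. For constant $\gamma$ and $\mu$, the two searches of Theorem 10 therefore take $O(\epsilon^{-2}d\operatorname{polylog}(dn/\epsilon))$ and $O(\epsilon^{-2}d^2\operatorname{polylog}(dn/\epsilon))$ arithmetic operations and comparisons, respectively.

In the cube $f$ is not needed, since all scales are at least 1. For constant $\gamma$ and $\mu$, both $|L|$ and $B$ are then polynomial in $d$, as there are at most $d$ nonzero distances and $\epsilon\ge1/(2d)$. The reductions modulo $2\pi$ add $O(T\log^2(2d))=O(Td)$ operations, so the search time of Corollary 8 is unchanged.
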